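# A Computational Phase Transition for α-loss in the Logistic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\alpha>1$, $\alpha$-loss is bounded. This makes its minimizers robust to label noise and its risk non-convex. We study when the population risk can be minimized globally in the logistic model without intercept, with arbitrary labels and no bound on the parameter. For standard Gaussian features, the answer changes at finite $\alpha$. For each fixed $\alpha\in(1,4]$, a parameter whose risk is within $\epsilon$ of the infimum can be found in time polynomial in the dimension and $1/\epsilon$. For every $\alpha$ above an absolute constant, no statistical query algorithm of polynomial complexity can do so. Both statements follow from a criterion for smooth bounded losses, which asks whether putting weight on an irrelevant feature can ever lower the risk. For $\alpha$ in a fixed interval above 1, we also show that projected gradient descent with a doubling radius finds such a parameter under any isotropic log-concave feature distribution. Adding an intercept makes the problem hard for statistical query algorithms at every finite $\alpha>1$.

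## 1 Introduction

Choosing a surrogate for the 0-1 loss involves a compromise. Convex surrogates are easy to minimize, but a few wrong labels can pull their minimizers far from a good classifier [5, 9]. Bounded surrogates limit the damage done by each label, but their minimizers may be out of reach.

The $\alpha$-loss family [1, 3] controls this compromise with one parameter. It is the log-loss at $\alpha=1$, is bounded for $\alpha>1$, and is the sigmoid loss at $\alpha=\infty$. Sypherd et al. [1] argue that raising $\alpha$ gains robustness and slows optimization, and they recommend $\alpha\in[0.7,4]$ on empirical grounds. Their analysis for $\alpha>1$ perturbs the convex case. On a parameter ball of radius $r$, the accuracy it certifies is no better than $(\alpha-1)r^2$. This leaves a basic question open: *for which $\alpha>1$ can the $\alpha$-risk be minimized efficiently?*

One might expect tractability to end with convexity, at $\alpha=1$. Indeed, for every $\alpha>1$ the risk can fail to be quasi-convex, even with Gaussian features. We show that tractability survives well past this point, and that it is eventually lost for a different reason.

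**Our Contributions:** We allow an arbitrary conditional distribution of the label and minimize the population risk over all of $\mathbb R^d$. Except in item 4, the model has no intercept, as in [1].

1. To each smooth decreasing loss with exponentially decaying derivatives we attach a number $\kappa$. It is the least normalized increase in risk caused by using an irrelevant Gaussian feature. For standard Gaussian features, global minimization takes polynomial time if $\kappa>0$. It has super-polynomial statistical query (SQ) complexity if $\kappa<0$.

2. For $\alpha$-loss, we prove that $\kappa>0$ on $(1,4]$ and $\kappa<0$ for all sufficiently large $\alpha$. Thus, with Gaussian features, every non-convex loss in the range recommended in [1] is tractable, while large finite values of $\alpha$ are not.

3. For $\alpha$ below an absolute constant $\alpha_0>1$, projected gradient descent on a sequence of convex sets reaches the global infimum to any accuracy in polynomial time. This holds for every isotropic log-concave feature distribution.

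4. With an intercept, the SQ complexity is super-polynomial for every finite $\alpha>1$, already for Gaussian features. The hard distributions have highly imbalanced classes.

### 1.1 Related Work

The $\alpha$-loss was introduced by Liao et al. [3], and for $\alpha>1$ it coincides with the generalized cross entropy of [4]. Its landscape is studied in [1, 2] through the strict local quasi-convexity of Hazan et al. [6]. It is also shown in [2] that convexity persists above $\alpha=1$ on sufficiently small parameter balls. Mei et al. [7] prove that certain non-convex risks have benign landscapes in well-specified models.

For arbitrary labels and Gaussian or log-concave features, the known guarantees with running time $\mathrm{poly}(d,1/\epsilon)$ are typically multiplicative. Error $O(\mathrm{OPT})+\epsilon$ is attainable for halfspaces [8, 9] and for sigmoidal neurons under square loss [10]. For halfspaces with spherical or Gaussian features, the factor can be any constant above 1 [11, 12]. The proper learners that reach $\mathrm{OPT}+\epsilon$ for the 0-1 loss take time $d^{\mathrm{poly}(1/\epsilon)}$ or more [12, 13], and SQ algorithms need $d^{\Omega(1/\epsilon^2)}$ [14]. We are not aware of an earlier polynomial-time guarantee for globally minimizing the $\alpha$-risk with arbitrary labels at any fixed $\alpha>1$.

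Our algorithms borrow localization from Awasthi et al. [8] and Daniely [11]. The closest earlier technique is that of Diakonikolas et al. [12], who extract a subspace from low-degree Hermite information and treat the remaining directions as noise. Their subspace has dimension $\mathrm{poly}(1/\epsilon)$. When $\kappa>0$, we need only constant dimension at each scale.

Our lower bounds use the hidden-direction method of [15] and the duality argument of [14]. The instances in [14] hide a halfspace behind labels that resemble fair coins. For finite $\alpha$, confident predictions incur a constant extra cost on such labels, so we need a different family. The use of a distant threshold in item 4 follows [17].

## 2 α-loss and the Logistic Model

Let $\sigma(z)=1/(1+e^{-z})$ and $\delta=1-1/\alpha$.

**Definition 1** ([1]). For $\alpha\in(1,\infty]$, the margin-based $\alpha$-loss is $\ell_\alpha(z)=(1-\sigma(z)^\delta)/\delta$.

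Writing $w_\alpha=-\ell_\alpha'$, we have
$$w_\alpha(z)=\sigma(z)^\delta\sigma(-z)\le\min\{e^{-\delta|z|},e^{-z}\},\qquad \ell_\alpha''(z)=w_\alpha(z)\,[\sigma(z)-\delta\sigma(-z)].\tag{1}$$
Hence $\ell_\alpha$ is regular in the following sense.

**Definition 2.** A loss $\ell\in C^2(\mathbb R)$ is *regular* if $\ell'<0$ and $|\ell'(z)|+|\ell''(z)|\le Ce^{-c|z|}$ for some $C,c>0$.

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ with $d\ge2$. The risk and its infimum are
$$R(\theta)=\mathbb E\,\ell(Y\langle\theta,X\rangle),\qquad R^*=\inf_{\theta\in\mathbb R^d}R(\theta).$$
For $\epsilon\in(0,1)$, an *$\epsilon$-minimizer* is a vector $\theta$ with $R(\theta)\le R^*+\epsilon$. An algorithm *finds* one if it outputs one with probability at least $2/3$, whatever the conditional distribution of $Y$ given $X$. Running time counts samples, real arithmetic operations, and evaluations of $\ell$ and $\ell'$. We write $\mathbb B(\rho)$ for the centered ball of radius $\rho$.

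An SQ algorithm of tolerance $\tau$ [16] adaptively submits functions of $(X,Y)$ with values in $[-1,1]$ and receives their expectations up to error $\tau$. This model includes gradient methods run with approximate population gradients.

The next proposition records the appeal and the difficulty of $\alpha>1$. Let $\mathrm{err}(\theta)=\mathbb P[Y\langle\theta,X\rangle\le0]$ and $\mathrm{OPT}=\inf_\theta\mathrm{err}(\theta)$.

**Proposition 1.** *Let $\ell=\ell_\alpha$ with $\alpha>1$. Every $\epsilon$-minimizer satisfies $\mathrm{err}(\theta)\le \mathrm{OPT}/(1-2^{-\delta})+2\epsilon$. For $X\sim\mathcal N(0,I_d)$, there are labels for which $R$ is not quasi-convex.*

The proof is in Appendix A. No convex surrogate has such a constant-factor guarantee, even for Gaussian features [9].

## 3 Main Results

### 3.1 Irrelevant Features and Tractability

Consider a problem with two features. Let $T$ be standard Gaussian, and let $\mathbb E[Y\mid T]=m(T)$ for a measurable $m:\mathbb R\to[-1,1]$. Let $N$ be a standard Gaussian independent of $(T,Y)$. For $a\in\mathbb R$ and $b\ge0$, put
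$$F_m(a,b)=\mathbb E\,\ell\big(Y(aT+bN)\big),\qquad \psi(a,b)=\frac{\min\{b,b^2\}}{\max\{1,\sqrt{a^2+b^2}\}}.$$

**Definition 3.** The *price of an irrelevant feature* for $\ell$ is
$$\kappa(\ell)=\inf_{m,\ a\in\mathbb R,\ b>0}\ \frac{F_m(a,b)-\inf_{a'}F_m(a',0)}{\psi(a,b)}.$$

Thus $\kappa(\ell)<0$ exactly when, for some labels, a score that includes pure noise beats all noiseless scores by a positive amount. This two-dimensional quantity governs the high-dimensional problem.

**Theorem 1.** *Let $\ell$ be regular and $X\sim\mathcal N(0,I_d)$.*

*(i) If $\kappa(\ell)>0$, then an $\epsilon$-minimizer can be found in time $C(d/\epsilon)^C$, where $C$ depends only on $\ell$. The algorithm can be implemented with polynomially many statistical queries of inverse polynomial tolerance.*

*(ii) If $\kappa(\ell)<0$, then for every integer $k\ge1$ there is an $\epsilon>0$ with the following property. For all large $d$, no SQ algorithm making at most $2^{d^{1/3}}$ queries of tolerance $d^{-k}$ finds an $\epsilon$-minimizer.*

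The proof is in Appendix B. A direction that is invisible to low-degree moments of the data acts on the risk almost like independent noise. If noise always has a price, then a minimizer must lie close to the few visible directions, and these can be searched. If noise can help, then a whole sphere of directions can be optimal. A perturbation of the labels that is invisible at low degree then decides which direction is best.

Part (i) uses Algorithm 1. The constant $\eta$, the threshold $\zeta=\Theta(\epsilon)$, and the grid $\mathcal G$ of $\mathrm{poly}(1/\epsilon)$ radii are fixed in Appendix B.2. The subspace $V(u,a,b)$ is constructed in Lemma 3 and has bounded dimension.

> **Algorithm 1** Subspace refinement
>
> 1. For each $r\in\mathcal G$, set $\mathcal L=\{e_1,-e_1\}$ and $\bar\varphi=\pi/2$, and perform steps 2 and 3.
> 2. While $\bar\varphi\min\{1,r\}>\zeta$:
>    - For each $u\in\mathcal L$ and each $\varphi$ in an $\eta\bar\varphi$-grid of $[\bar\varphi/2,\bar\varphi]$, compute $V=V(u,r\cos\varphi,r\sin\varphi)$. Form an angular $\bar\varphi/4$-net of the unit vectors of $V$ within angle $\bar\varphi$ of $u$.
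>    - Add all these nets to $\mathcal L$, and halve $\bar\varphi$.
> 3. Record $ru$ for every $u\in\mathcal L$.
> 4. Return the vector of least estimated risk among $0$ and the recorded vectors.

### 3.2 The Phase Transition in α

**Theorem 2.** *We have $\kappa(\ell_\alpha)>0$ for every $\alpha\in(1,4]$. There is a finite $\alpha_1$ such that $\kappa(\ell_\alpha)<0$ for every $\alpha\in[\alpha_1,\infty]$.*

The proof is in Appendix C. For $\alpha\le4$ it gives an explicit rule: whatever the labels, the score $aT/\sqrt{1+0.3b^2}$ has smaller risk than $aT+bN$. Theorems 1 and 2 give our main conclusion.

**Corollary 1.** *Let $X\sim\mathcal N(0,I_d)$. For each fixed $\alpha\in(1,4]$, an $\epsilon$-minimizer of the $\alpha$-risk can be found in time $\mathrm{poly}(d,1/\epsilon)$. For $\alpha\ge\alpha_1$, no SQ algorithm finds one with $\mathrm{poly}(d,1/\epsilon)$ queries of tolerance $1/\mathrm{poly}(d,1/\epsilon)$.*

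### 3.3 Gradient Descent Near the Log-Loss

Near $\alpha=1$, gradient steps can replace the subspace search, and the features need not be Gaussian. Set $B=\delta^{-3/10}$, $\rho_0=10B$ and $\bar\rho=8/\epsilon$. For a unit vector $u$, define the disk
$$S(u,a)=\{au+\beta:\ \beta\perp u,\ \|\beta\|\le B\}.$$
Let $\mathrm{PGD}(S)$ denote projected gradient descent on $S$ with estimated gradients. It is run long enough that its average iterate has risk at most $\min_SR+1/\bar\rho$ whenever $R$ is convex on $S$.

> **Algorithm 2** Gradient descent with a doubling radius
>
> 1. Compute and record $\theta=\mathrm{PGD}(\mathbb B(\min\{\rho_0,\bar\rho\}))$.
> 2. For $\rho=\rho_0,2\rho_0,4\rho_0,\dots$, as long as $\rho\le\bar\rho$:
>    - Set $u=\theta/\|\theta\|$ (any unit vector if $\theta=0$).
>    - For each $a$ in an $\epsilon/8$-grid of $[\rho/2,2\rho]$ containing $\rho$, record $\theta_a=\mathrm{PGD}(S(u,a))$.
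>    - Set $\theta=\theta_\rho$.
> 3. Return the recorded vector of least estimated risk.

**Theorem 3.** *There are absolute constants $\alpha_0>1$ and $C$ such that the following holds. If $\alpha\in(1,\alpha_0]$ and $X$ is isotropic and log-concave, then Algorithm 2 finds an $\epsilon$-minimizer of the $\alpha$-risk in time $C(d/\epsilon)^C$.*

In particular, the admissible range of $\alpha$ does not shrink as the radius grows or as $\epsilon\to0$. The proof, in Appendix D, starts from the fact that a global minimizer beats all of its contractions. This forces its mistakes to be sparse near its decision boundary at every scale, which makes the risk convex on the relevant disks.

### 3.4 Intercepts and Class Imbalance

The positive results do not extend to an unrestricted intercept.

**Proposition 2.** *Let $\alpha\in(1,\infty)$ and $X\sim\mathcal N(0,I_d)$. If the $\alpha$-risk is minimized over affine scores $\langle\theta,x\rangle+\theta_0$, then the conclusion of Theorem 1(ii) holds.*

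The proof, in Appendix E, hides part of a very small minority class in the tail of an unknown direction.

## 4 Concluding Remarks

In the Gaussian logistic model without intercept, $\alpha$-loss loses convexity and tractability at different places. Convexity ends at $\alpha=1$. Tractability lasts at least until $\alpha=4$, and it fails for SQ algorithms once the loss can reward irrelevant features.

We have not located the transition exactly. The constants $\alpha_0$ and $\alpha_1$ are not explicit, we have not shown that $\kappa(\ell_\alpha)$ changes sign only once, and Theorem 1 does not cover $\kappa=0$. The exponent in Theorem 1(i) is large. It would be useful to know whether a gradient method can cover all of $(1,4]$.

# Appendices

Positive constants $c,C$ may change from line to line. They may depend on $\ell$ in Appendices A and B, and they are absolute in Appendices C and D.

## A Proof of Proposition 1

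We have $R(\theta)\ge\ell_\alpha(0)\,\mathrm{err}(\theta)$, where $\ell_\alpha(0)=(1-2^{-\delta})/\delta\ge1/2$. Scaling any parameter to infinity shows that $R^*\le\mathrm{OPT}/\delta$. The first claim follows.

For the second, let $Y=\mathrm{sign}(X_1)$ when $|X_1|\le t$, and $Y=-\mathrm{sign}(X_1)$ otherwise. As $\rho\to\infty$, $R(\rho e_1)$ tends to $L=\mathbb P[|X_1|>t]/\delta$. For small $t$, we have $L>R(0)$. For large $\rho$,
$$R(\rho e_1)-L\ge c/\rho-e^{-\delta\rho t}/\delta>0.$$
So some point of the ray has greater risk than both the origin and a later point of the ray. ∎

## B Proof of Theorem 1

Let $s(z)=(\ell(-z)-\ell(z))/2$, which is bounded and strictly increasing. For $y=\pm1$,
$$\ell(yz)=\tfrac12\big(\ell(z)+\ell(-z)\big)-y\,s(z).\tag{2}$$

### B.1 Preliminary Lemmas

The first lemma bounds the growth of the risk around an approximate minimizer.

**Lemma 1.** *(a) The first and second derivatives of $R$ at $\theta$, along any unit vector, are at most $C/\max\{1,\|\theta\|\}$ in absolute value.*

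*(b) If $\theta^*$ is an $\epsilon'$-minimizer of norm $r$ and $\|h\|\le r/2$, then*
$$R(\theta^*+h)\le R^*+2\epsilon'+C\,\frac{\min\{\|h\|,\|h\|^2\}}{\max\{1,r\}}.$$

*(c) For every $\rho>0$, $\min_{\mathbb B(\rho)}R\le R^*+C/\rho$.*

*Proof.* The $j$th derivative along $v$ is at most $C\,\mathbb E[e^{-c|\langle\theta,X\rangle|}|\langle v,X\rangle|^j]$. Integrating in a plane containing $\theta$ and $v$ gives (a).

By (a), the second difference $R(\theta^*+h)+R(\theta^*-h)-2R(\theta^*)$ is at most the last term in (b). Now use $R(\theta^*-h)\ge R^*$.

For (c), shrink a parameter to norm $\rho$. The loss on misclassified points decreases. The contribution of the other points increases by at most $\mathbb E[\ell(\rho|T|)-\ell(\infty)]\le C/\rho$. ∎

Let $h_k$ be the orthonormal Hermite polynomials, and let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. For a function $G$, let $G^{>K}$ be its projection onto degrees above $K$. Given $a$ and $b$, write
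$$G_t(\xi)=s(at+b\xi)=\sum_k f_k(t)h_k(\xi).$$
The second lemma shows that bounded degree gives small error *relative to $\psi$*, uniformly over all scales.

**Lemma 2.** *There is a sequence $\gamma_K\to0$, depending only on $\ell$, such that $\mathbb E_T\|G_T^{>K}\|_2\le\gamma_K\,\psi(a,b)$ for all $K\ge1$, $a\in\mathbb R$ and $b>0$.*

*Proof.* For $j\in\{1,2\}$, let
$$g_{j,y}(\xi)=\mathrm{sign}(y)(\xi-y)^{j-1}\mathbf 1\{y\text{ lies between }0\text{ and }\xi\}.$$
By Taylor's formula, $G_t$ equals $\int G_t^{(j)}(y)\,g_{j,y}\,dy$ plus a polynomial of degree at most $1$.

We have $\|g_{j,y}\|_2\le e^{-y^2/4}$. The functions $y\mapsto e^{y^2/8}\|g_{j,y}^{>K}\|_2$ therefore vanish at infinity. They extend continuously to each closed half-line and decrease pointwise to zero as $K\to\infty$. By Dini's theorem, their suprema are bounded by a sequence $\gamma_K'\to0$. Minkowski's inequality gives
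$$\mathbb E_T\|G_T^{>K}\|_2\le\gamma_K'b^j\int\mathbb E|s^{(j)}(aT+by)|\,e^{-y^2/8}dy=\sqrt{8\pi}\,\gamma_K'b^j\,\mathbb E|s^{(j)}(aT+2bN)|.$$
Since $s^{(j)}$ is bounded and integrable, the last expectation is at most $C/\max\{1,\sqrt{a^2+b^2}\}$. Take the better of $j=1$ and $j=2$. ∎

The third lemma constructs the subspace used in Algorithm 1.

**Lemma 3.** *Suppose $\kappa=\kappa(\ell)>0$, and fix $\eta>0$. Given a unit vector $u$, $a\ge0$ and $b>0$, one can compute a subspace $V=V(u,a,b)$ containing $u$ such that, for every unit $v\perp u$, the vector $\theta=au+bv$ satisfies*
$$\kappa\,\psi\big(\|P_V\theta\|,\mathrm{dist}(\theta,V)\big)\le R(\theta)-R^*+5\eta\,\psi(a,b).\tag{3}$$
*The dimension of $V$ is bounded in terms of $\ell$ and $\eta$. For fixed $\ell$ and $\eta$, the construction needs $\mathrm{poly}(d)$ expectations of functions with bounded second moment, each to accuracy $\psi(a,b)/\mathrm{poly}(d)$.*

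*Proof.* Write $\psi=\psi(a,b)$ and $T=\langle u,X\rangle$, and let $X_\perp$ be the projection of $X$ onto $u^\perp$. Choose $K\ge2$ with $\gamma_K\le\eta$.

Let $H_k$ be the symmetric Hermite tensor on $u^\perp$, normalized by $\langle H_k(x),v^{\otimes k}\rangle=h_k(\langle v,x\rangle)$ for unit $v$. Then $\mathbb E\langle H_k(X_\perp),A\rangle^2=\|A\|_F^2$ for every symmetric tensor $A$. Define
$$A_k=\mathbb E[Yf_k(T)H_k(X_\perp)].$$
Cauchy–Schwarz conditional on $T$, followed by Lemma 2, gives
$$\|A_k\|_F\le\mathbb E|f_k(T)|\le\gamma_1\psi\qquad(k\ge2).$$

For $1\le k\le K$, obtain symmetric estimates with $\|\hat A_k-A_k\|_F\le\eta\psi/K$. For $k\ge2$, view $\hat A_k$ as a matrix whose rows are indexed by its first mode. Let $U\subset u^\perp$ be spanned by $\hat A_1$ and by the left singular vectors of $\hat A_2,\dots,\hat A_K$ with singular value above $\eta\psi/K^2$. Each matrix contributes at most $K^4(\gamma_1+\eta)^2/\eta^2$ vectors. Set $V=\mathrm{span}(u)\oplus U$.

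For $p\perp u$ with $\|p\|\le1$, put
$$\xi_p=\langle p,X\rangle+\sqrt{1-\|p\|^2}\,N,$$
where $N$ is a standard Gaussian independent of $(X,Y)$. The variable $\xi_p$ is standard Gaussian and independent of $T$. Moreover, $\mathbb E_Nh_k(\xi_p)=\langle H_k(X_\perp),p^{\otimes k}\rangle$. Lemma 2 and the accuracy of the estimates give
$$\Big|\mathbb E[Ys(aT+b\xi_p)]-\mathbb E[Yf_0(T)]-\sum_{k=1}^K\langle\hat A_k,p^{\otimes k}\rangle\Big|\le2\eta\psi.\tag{4}$$

We apply (4) with $p=v$ and with $p=P_Uv$. The terms with $k=1$ agree. For $k\ge2$, the difference $v^{\otimes k}-(P_Uv)^{\otimes k}$ telescopes into $k$ products of vectors of norm at most one. Each product has a factor $v-P_Uv$, which is orthogonal to $U$. By symmetry, its inner product with $\hat A_k$ is at most $\eta\psi/K^2$ in absolute value. So the two sums in (4) differ by at most $\eta\psi$.

The scores $aT+b\xi_v$ and $aT+b\xi_{P_Uv}$ have the same distribution. By (2), their risks therefore differ by at most $5\eta\psi$. The first score is $\langle\theta,X\rangle$. The second is $\langle P_V\theta,X\rangle+b'N$, where $b'=\mathrm{dist}(\theta,V)$.

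Write $P_V\theta=a'u'$ with $a'\ge0$ and $u'$ a unit vector, and let $m(t)=\mathbb E[Y\mid\langle u',X\rangle=t]$. By Definition 3, the second risk is
$$F_m(a',b')\ge\inf_tR(tu')+\kappa\psi(a',b')\ge R^*+\kappa\psi(a',b').$$
This proves (3). ∎

### B.2 Proof of Part (i)

Let $\eta\le1/10$ be a small constant, fixed below. Set $\zeta=c\epsilon$ with $c$ small, and $\epsilon'=\eta(\zeta/\pi)^2$. Let $\mathcal G$ consist of the positive multiples of $c\epsilon'$ up to $C/\epsilon'$. By Lemma 1(a) and (c), some $\epsilon'$-minimizer $\theta^*$ has norm $r\in\mathcal G\cup\{0\}$. If $r=0$, it is already a candidate. Otherwise, consider the pass of Algorithm 1 for this $r$.

We claim that $\mathcal L$ always contains a vector within angle $\bar\varphi$ of $\theta^*$. This holds initially. Let $u$ be such a vector at the start of an iteration. If its angle to $\theta^*$ is at most $\bar\varphi/2$, then it also serves for the next iteration.

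Otherwise, choose a grid value $\varphi$ within $\eta\bar\varphi$ of that angle, and let $(a,b)=(r\cos\varphi,r\sin\varphi)$. Rotate $\theta^*$ in the plane of $u$ and $\theta^*$ to the point $\theta=au+bv$. Since $b\ge r\bar\varphi/\pi$,
$$\|\theta-\theta^*\|\le r\eta\bar\varphi\le\min\{\pi\eta b,\ r/2\}.$$
The loop condition gives $b/\max\{1,r\}\ge\zeta/\pi$, so $\psi(a,b)\ge(\zeta/\pi)^2=\epsilon'/\eta$. Lemma 1(b) and (3) now give
$$\kappa\,\psi\big(\|P_V\theta\|,\mathrm{dist}(\theta,V)\big)\le C_1\eta\,\psi(a,b),$$
where $C_1$ does not depend on $\eta$.

Fix $\eta$ with $C_1\eta<10^{-4}\kappa$. The two values of $\psi$ have the same denominator, so $\mathrm{dist}(\theta,V)\le b/100$. Hence $P_V\theta$ is nonzero and lies within angle $\bar\varphi/50$ of $\theta$. Since $u\in V$, it also lies within angle $\varphi$ of $u$. Some point of the net is therefore within angle $(1/4+1/50+\eta)\bar\varphi\le\bar\varphi/2$ of $\theta^*$. This proves the claim.

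When the loop ends, apply Lemma 1(a) along the circular arc from $\theta^*$ to $ru$. It gives $R(ru)\le R^*+\epsilon'+C\zeta\le R^*+\epsilon/2$. Estimating every candidate's risk to within $\epsilon/4$ yields an $\epsilon$-minimizer.

Each net has bounded size, because $\dim V$ is bounded and the ratio of radius to mesh is $4$. So each iteration multiplies $|\mathcal L|$ by at most a constant. There are $O(\log(2/\epsilon))$ iterations, and hence $\mathrm{poly}(1/\epsilon)$ calls to Lemma 3 in all. Every call has $\psi(a,b)\ge c\epsilon^2$.

The values $f_k(t)$ are one-dimensional integrals, which quadrature computes to the required accuracy in polynomial time. With polynomially many fresh samples per estimate, Chebyshev's inequality and a union bound make all estimates accurate with probability at least $2/3$. Finally, truncating a function of bounded second moment at level $M$ changes its mean by $O(1/M)$. So statistical queries of inverse polynomial tolerance can replace the samples. ∎

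### B.3 Proof of Part (ii)

We use the following form of the hidden-direction argument [15].

**Lemma 4.** *Fix $k\ge1$, $\epsilon>0$, $m:\mathbb R\to[-1,1]$ and $g:\mathbb R^2\to\mathbb R$. Suppose that $|m(t)+g(t,\xi)|\le1$, and that $\mathbb E[g(t,N)N^i]=0$ for all $0\le i<10k$ and almost all $t$. With $X\sim\mathcal N(0,I_d)$, let $P_0$ have $\mathbb E[Y\mid X]=m(X_1)$. For unit $v\perp e_1$, let $P_v$ have $\mathbb E[Y\mid X]=m(X_1)+g(X_1,\langle v,X\rangle)$.*

*Consider a bounded loss and a class of scores. Suppose that the infimal risk under each $P_v$ is at least $2\epsilon$ below the infimal risk under $P_0$. Then the conclusion of Theorem 1(ii) holds for this $k$ and $\epsilon$.*

*Proof.* A random choice gives a set $\mathcal V$ of $e^{c\sqrt d}$ unit vectors orthogonal to $e_1$, with pairwise inner products at most $d^{-1/4}$ in absolute value. Write $g_v=g(X_1,\langle v,X\rangle)$. Then $\mathbb Eg_v^2\le4$. Expanding $g$ in Hermite polynomials of its second argument gives $|\mathbb Eg_vg_{v'}|\le4d^{-5k/2}$ for distinct $v,v'\in\mathcal V$.

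The means of a query $Q$ under $P_v$ and $P_0$ differ by $\mathbb E[g_v\,(Q(X,1)-Q(X,-1))/2]$. Suppose this exceeds $d^{-k}$ in absolute value for $n$ vectors in $\mathcal V$. Summing with suitable signs and applying Cauchy–Schwarz gives
$$n^2d^{-2k}\le4n+4n^2d^{-5k/2}.$$
Hence $n\le8d^{2k}$ for large $d$.

Let the oracle return the $P_0$-mean whenever that answer is valid. Fix the algorithm's randomness and follow its run on the $P_0$-means. Count the rescaled loss of its output as one more query. For all but an $o(1)$ fraction of $v\in\mathcal V$, all these answers are valid under $P_v$. For such $v$, the output has $P_v$-risk at least the infimal $P_0$-risk minus $O(d^{-k})$, so it is not an $\epsilon$-minimizer. Averaging over the randomness gives a $v$ on which the algorithm fails with probability $1-o(1)$. ∎

Now assume $\kappa(\ell)<0$. For some $m$,
$$F^*:=\inf_{a,b}F_m(a,b)<\inf_aF_m(a,0).\tag{5}$$
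By (2), this persists when $m$ is multiplied by $1-\mu$ for small $\mu>0$. We may thus assume $|m|\le1-\mu$.

Take $(a_n,b_n)$ with $F_m(a_n,b_n)\to F^*$. Along a subsequence, either these points converge to some $(a,b)$, or their norms diverge and their directions converge to a unit vector $(a,b)$. In the two cases, $s(a_nT+b_nN)$ converges almost surely to
$$S^*=s(aT+bN)\qquad\text{or}\qquad S^*=s(\infty)\,\mathrm{sign}(aT+bN),$$
respectively. If $b=0$, dominated convergence gives $F_m(a_n,0)\to F^*$ in either case, contradicting (5). Hence $b>0$.

For each value of $T$, $S^*$ is then a bounded non-constant function of $N$. It therefore has positive $L^1$ distance from the polynomials of degree less than $10k$. Integrating over $T$ shows that $S^*$ has positive $L^1$ distance from the subspace
$$\Big\{\textstyle\sum_{i<10k}\phi_i(T)N^i:\ \mathbb E|\phi_i(T)|<\infty\Big\}.$$
By the Hahn–Banach theorem, there is a function $g$ with $|g|\le\mu$ that annihilates this subspace and satisfies $\mathbb E[g(T,N)S^*]\ge2\epsilon$ for some $\epsilon>0$. Neither $g$ nor $\epsilon$ depends on $d$.

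Under $P_0$, the infimal risk is $F^*$. Under $P_v$, by (2), the risks of $a_ne_1+b_nv$ converge to $F^*-\mathbb E[gS^*]\le F^*-2\epsilon$. Lemma 4 completes the proof. ∎

## C Proof of Theorem 2

### C.1 The Range 1 < α ≤ 4

Let $\lambda=3/10$ and
$$D_\alpha(x)=\ell_\alpha''(x)+\lambda x\,\ell_\alpha'(x).$$
The first term measures the effect of adding noise to a score, and the second the effect of rescaling it. Their sum has positive Gaussian average however the labels are assigned.

**Lemma 5.** *Let $\alpha\in(1,4]$ and $Z\sim\mathcal N(0,r^2)$ with $r>0$. For any $Y\in\{-1,1\}$ jointly distributed with $Z$, we have $\mathbb E D_\alpha(YZ)\ge c/\max\{1,r\}$.*

*Proof.* Let $q(x)=\frac78\tanh(x/2)-\frac3{10}x$. Since $\delta\le3/4$, (1) gives
$$D_\alpha(x)\ge w_\alpha(x)\big(\tfrac18+q(x)\big),\qquad w_4(x)\le w_\alpha(x)\le e^{-x}.$$
The first inequality is an equality at $\alpha=4$.

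The function $q$ is odd, and it is concave on $[0,\infty)$. Its maximum there occurs at $\tanh(x/2)=\sqrt{11/35}$ and is less than $0.111$. Also $q(1)>0.1$ and $q(3)>-0.11$. It follows that $\frac18+q(x)>0$ for all $x\le3$, and that $\frac18+q(x)\ge-0.3(x-3)$ for $x>3$. Therefore
$$D_\alpha(x)\ge D_4(x)\ge0\quad(x\le3),\qquad D_\alpha(x)\ge-0.3(x-3)e^{-x}\quad(x>3).$$

For $z\in[0,1]$, concavity gives $q(z)\ge z/10$, so
$$\frac{D_4(z)}{D_4(-z)}=e^{-z/4}\,\frac{1+8q(z)}{1-8q(z)}\ge e^{-z/4+16q(z)}\ge1.$$
Moreover, $w_4$ is log-concave, with $w_4(0)>0.29$ and $w_4(-1)>0.27$. Thus $w_4(-z)\ge0.27$ for $z\in[0,1]$.

Altogether, $D_\alpha(\pm z)\ge g(z)$ for all $z\ge0$, where
$$g(z)=\begin{cases}0.27\,\big(\tfrac18-q(z)\big),&0\le z\le1,\\ 0,&1<z\le3,\\ -0.3(z-3)e^{-z},&z>3.\end{cases}$$
Direct integration gives
$$\int_0^1g=0.27\Big(\frac18+\frac3{20}-\frac74\log\cosh\frac12\Big)>0.017,\qquad\int_3^\infty|g|=0.3e^{-3}<0.015.$$
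The density $p$ of $|Z|$ is non-increasing, so
$$\int_3^\infty|g|\,p\le0.015\,p(1)\le\frac{15}{17}\int_0^1g\,p.$$
Consequently $\mathbb Eg(|Z|)\ge\frac2{17}\int_0^1gp\ge c\,\mathbb P[|Z|\le1]\ge c/\max\{1,r\}$. ∎

Fix $m$, $a$ and $b>0$, and let $r=\sqrt{a^2+b^2}$. We remove the noise gradually while shrinking the score. Define
$$a_\tau=ae^{-\lambda\tau},\qquad b_\tau^2=(b^2+1/\lambda)e^{-2\lambda\tau}-1/\lambda,\qquad 0\le\tau\le\tau^*:=\frac{\log(1+\lambda b^2)}{2\lambda}.$$
This path ends at $(a/\sqrt{1+\lambda b^2},0)$. The same form of shrinkage appears in MacKay's approximation of a Gaussian-averaged sigmoid [18].

Let $M_\tau=Y(a_\tau T+b_\tau N)$. Gaussian integration by parts in $N$ gives $\partial_bF_m(a_\tau,b_\tau)=b_\tau\,\mathbb E\ell_\alpha''(M_\tau)$. For $\tau<\tau^*$ we have $\dot b_\tau=-\lambda b_\tau-1/b_\tau$ and $a_\tau^2+b_\tau^2\le r^2e^{-2\lambda\tau}$. By Lemma 5,
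$$-\frac d{d\tau}F_m(a_\tau,b_\tau)=\mathbb ED_\alpha(M_\tau)\ge\frac c{\max\{1,re^{-\lambda\tau}\}}\ge\frac{c\,e^{\lambda\tau}}{\sqrt2\max\{1,r\}}.$$
The last step uses $e^{\lambda\tau}\le\sqrt{1+\lambda b^2}\le\sqrt2\max\{1,r\}$. Integrating over $\tau$,
$$F_m(a,b)-F_m\Big(\frac a{\sqrt{1+\lambda b^2}},0\Big)\ge c\,\frac{\sqrt{1+\lambda b^2}-1}{\max\{1,r\}}\ge c\,\psi(a,b).$$
Hence $\kappa(\ell_\alpha)>0$. ∎

### C.2 Large α

We begin with $\alpha=\infty$, where $\ell_\infty(yz)=\frac12-\frac y2\tanh(z/2)$. Let $t_0$ be the median of $|T|$, and set
$$m(t)=\mathrm{sign}(t)\,\mathrm{sign}(|t|-t_0),\qquad J(x)=\mathbb E[m(T)\,\mathrm{sign}(xT+N)].$$
The function $J$ is continuous, and $J(0)=J(\pm\infty)=0$. Also $J'(0)=\sqrt{2/\pi}\;\mathbb E\big||T|-t_0\big|>0$. So $J$ attains a maximum $J^*>0$ at a finite point $x^*$, and $F_m(nx^*,n)\to(1-J^*)/2$ as $n\to\infty$.

The standard logistic distribution is the law of $\Lambda N$ for a positive random variable $\Lambda$ independent of $N$ [19]. The variable $\Lambda$ is unbounded, since logistic tails are heavier than Gaussian tails. Thus $\tanh(z/2)=\mathbb E\,\mathrm{sign}(z+\Lambda N)$, and
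$$F_m(a,0)=\tfrac12\big(1-\mathbb EJ(a/\Lambda)\big).$$
For every $a$ we have $\mathbb EJ(a/\Lambda)<J^*$, because $J(a/\Lambda)<J^*$ when $\Lambda$ is large. This expectation is continuous in $a$ and vanishes as $|a|\to\infty$. Its supremum is therefore strictly below $J^*$.

Consequently, for $\ell_\infty$ there are finite $a$, $b>0$ and $\mu>0$ with $F_m(a,b)\le\inf_{a'}F_m(a',0)-\mu$. Finally, $0\le\ell_\alpha-\ell_\infty\le1/(\alpha-1)$ pointwise. So $\kappa(\ell_\alpha)<0$ whenever $1/(\alpha-1)<\mu$. ∎

## D Proof of Theorem 3

Throughout, $\delta$ is below a sufficiently small absolute constant. We write $\ell=\ell_\alpha$ and $w=w_\alpha$. Besides (1), we use the elementary bounds
$$\ell(z)\le\min\{e^{-z},1+|z|\},\qquad \ell''(z)\ge c\,\mathbf 1\{|z|\le1\}-\delta w(z),\tag{6}$$
$$w(-x)\ge\tfrac14e^{-\delta x}\ \ (x\ge0),\qquad \ell(-x)\ge x/2\ \ (0\le x\le1/\delta).\tag{7}$$

Every marginal of $X$ of dimension at most three has a density that is at least $c$ on a centered ball of radius $c$, and at most $Ce^{-c\|x\|}$ everywhere. One-dimensional marginals have density at most $1$ [20, 21]. For unit vectors $u,v,v'$, these facts have three consequences.

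- **(L1)** There is an absolute $c_0>0$ such that, for every $t>0$,
$$\mathbb E\big[e^{-t|\langle u,X\rangle|+c_0|\langle v',X\rangle|}(1+\langle v,X\rangle^2)^4\big]\le C/t.$$
- **(L2)** If $\rho\ge1$ and $0<\|\theta\|\le\rho$, then
$$\mathbb E\big[\langle v,X\rangle^2;\ |\langle\theta,X\rangle|\le1\big]\ge c\big(\rho^{-3}+\rho^{-1}\sin^2\angle(v,\theta)\big).$$
To see this, integrate over a centered rectangle with side $c/\rho$ along $\theta$ and side $c$ across it.
- **(L3)** If $\angle(u,v)=\varphi$, then with probability at least $c\varphi$, the signs of $\langle u,X\rangle$ and $\langle v,X\rangle$ differ and $|\langle u,X\rangle|\ge c\varphi$. To see this, remove a thin band from the wedge of disagreement.

The risk is $1$-Lipschitz. Algorithm 2 makes $\mathrm{poly}(1/\epsilon)$ calls to PGD, each on a set of diameter $O(1/\epsilon)$. A sample gradient has second moment at most $d$, and the loss of a recorded vector has second moment $O(1/\epsilon^2)$. The standard analysis of PGD, Chebyshev's inequality and a union bound give the stated running time. They also show that, with probability at least $2/3$, all calls meet their specification and all final risk estimates are within $\epsilon/8$. It remains to exhibit a recorded vector of risk at most $R^*+\epsilon/2$.

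Let $\theta^*$ minimize $R$ on $\mathbb B(\bar\rho)$. The argument of Lemma 1(c), together with (6), gives $R(\theta^*)\le R^*+2/\bar\rho=R^*+\epsilon/4$.

By (6) and (L2), the Hessian of $R$ on $\mathbb B(\rho_0)$ is at least $(c\rho_0^{-3}-\delta)I$. This is positive definite because $\delta\rho_0^3=10^3\delta^{1/10}$ is small. So step 1 suffices if $r^*:=\|\theta^*\|\le\rho_0$.

Assume from now on that $r^*>\rho_0$. Put $u^*=\theta^*/r^*$, $T=\langle u^*,X\rangle$ and $\mathcal E=\{YT<0\}$.

**Lemma 6.** *For $0<\rho\le r^*$, we have $\mathbb E[(1+\rho|T|)e^{-\delta\rho|T|};\mathcal E]\le66/\rho$.*

*Proof.* We use $R(\theta^*)\le R(\rho u^*/2)$. On $\mathcal E$, by (7), the loss of $\theta^*$ exceeds that of $\rho u^*/2$ by at least $\frac18\rho|T|e^{-\delta\rho|T|}$. Off $\mathcal E$, the loss of $\rho u^*/2$ is at most $e^{-\rho|T|/2}$, whose mean is at most $4/\rho$. Hence $\mathbb E[\rho|T|e^{-\delta\rho|T|};\mathcal E]\le32/\rho$. Combine this with $\mathbb P[\rho|T|\le1]\le2/\rho$. ∎

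We now prove that every phase with $\rho\le r^*$ begins with $\angle(u,u^*)$ acute and
$$\tan\angle(u,u^*)\le\frac B{2\rho}.\tag{8}$$

*The first phase.* Split $\mathcal E$ according to whether $|T|\le1/(\delta\rho_0)$. By (6), Lemma 6 and $\mathbb ET^2=1$,
$$R(\rho_0u^*)\le\frac{2+66e}{\rho_0}+2\delta\rho_0^2\le\frac C{\rho_0}.$$
The output of step 1 therefore also has risk at most $C/\rho_0$. Since $\ell(0)\ge1/2$, that output is nonzero, and both vectors have classification error at most $C/\rho_0$. By (L3), their angle is at most $C/\rho_0$. This gives (8), because $B$ is large.

*Convexity on the disks.* Suppose (8) holds in a phase with $\rho\le r^*$, and let $a\in[\rho/2,2\rho]$. The point $\theta^\circ=au^*/\langle u,u^*\rangle$ lies in $S(u,a)$ and has norm at least $a$. Given $\theta\in S(u,a)$, write $\theta-\theta^\circ=\Delta v'$, where $v'$ is a unit vector and $0\le\Delta\le2B$.

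By (1), every $z$ between $\langle\theta,X\rangle$ and $\langle\theta^\circ,X\rangle$ satisfies
$$w(\pm z)\le W:=\exp\big(-\delta\rho|T|/2+2\delta B|\langle v',X\rangle|\big).$$
Apply Hölder's inequality with weight $e^{-\delta\rho|T|/2}$, then Lemma 6 at scale $\rho/2$ and (L1). For every unit $v$, this gives
$$\mathbb E[W(1+\langle v,X\rangle^2);\mathcal E]\le\Big(\frac C\rho\Big)^{3/4}\Big(\frac C{\delta\rho}\Big)^{1/4}=\frac{C\delta^{-1/4}}\rho.\tag{9}$$

Off $\mathcal E$, we have $Y\langle\theta,X\rangle\ge\rho|T|/2-2B|\langle v',X\rangle|$. Since $w(z)\le e^{-\sqrt\delta z}$ for all $z$, and $2\sqrt\delta B\le c_0$, (L1) gives
$$\mathbb E[w(Y\langle\theta,X\rangle)\langle v,X\rangle^2;\mathcal E^c]\le\frac{C\delta^{-1/2}}\rho.$$

Now take $v\perp u$. Then $|\cos\angle(v,\theta)|\le2B/\rho\le1/5$ and $\|\theta\|\le3\rho$. By (6), (L2) and the last two estimates,
$$v^\top\nabla^2R(\theta)\,v\ge\frac{c-C\delta^{3/4}-C\delta^{1/2}}\rho>0.$$
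So $R$ is convex on $S(u,a)$.

*The next phase.* Take $a=\rho$, $\theta=\theta_\rho$ and $\varphi=\angle(\theta,u^*)$. Convexity gives $R(\theta)\le R(\theta^\circ)+1/\rho$.

Let $\tilde R$ be the risk with labels $\mathrm{sign}(T)$, so that $\tilde R(\theta^\circ)\le2/\rho$. Since $\rho\varphi\le2B\le1/\delta$, (L3) and (7) give $\tilde R(\theta)\ge c\rho\varphi^2$. The two labelings differ only on $\mathcal E$. By the mean value theorem and (9),
$$\tilde R(\theta)-\tilde R(\theta^\circ)\le R(\theta)-R(\theta^\circ)+4B\,\mathbb E[W|\langle v',X\rangle|;\mathcal E]\le\frac{CB\delta^{-1/4}}\rho.$$
Therefore $(\rho\varphi)^2\le CB\delta^{-1/4}=CB^2\delta^{1/20}$. For small $\delta$, this implies $\tan\varphi\le B/(4\rho)$, which is (8) at scale $2\rho$.

*Conclusion.* Consider the phase with $\rho\le r^*<2\rho$. By (8), $a^*=\langle\theta^*,u\rangle$ lies in $[\rho/2,2\rho]$, and $\theta^*\in S(u,a^*)$. Some grid value $a$ is within $\epsilon/8$ of $a^*$. Since $R$ is $1$-Lipschitz and convex on $S(u,a)$,
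$$R(\theta_a)\le R(\theta^*)+\epsilon/8+1/\bar\rho\le R^*+\epsilon/2.\qquad∎$$

## E Proof of Proposition 2

Fix $k$. Let $t\ge1$ be large, and write $\pi_t=\mathbb P[N>t]$. There is a unique polynomial $Q$ of degree less than $10k$ such that
$$\mathbb E[Q(N)N^i;\,|N|\le1]=\mathbb E[N^i;\,N>t]\qquad(0\le i<10k),$$
because the matrix of this system is a positive definite Gram matrix. The matrix does not depend on $t$. Hence $|Q|\le p:=C_kt^{10k}\pi_t$ on $[-1,1]$, for a constant $C_k$. Since $\alpha>1$, we can fix $t$ so large that $p\le1/2$ and $(2p)^\alpha\le\pi_t/2$.

We apply Lemma 4 with the constant function $m=2p-1$ and with
$$g(\xi)=2(1-p)\big(\mathbf 1\{\xi>t\}-Q(\xi)\mathbf 1\{|\xi|\le1\}\big).$$
The range and moment conditions hold by construction.

Under $P_0$, the label is independent of $X$ and equals $1$ with probability $p$. By Hölder's inequality, every score has risk at least
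$$\frac{1-(p^\alpha+(1-p)^\alpha)^{1/\alpha}}\delta\ge\frac{p-(2p)^\alpha}\delta\ge\frac{p-\pi_t/2}\delta.$$

Under $P_v$, we still have $\mathbb P[Y=1]=p$, but now $Y=1$ whenever $\langle v,X\rangle>t$. The classifier $\mathrm{sign}(\langle v,x\rangle-t)$ thus has error $p-\pi_t$. Scaling its affine score to infinity gives risk tending to $(p-\pi_t)/\delta$. Lemma 4 applies with any $\epsilon\le\pi_t/(4\delta)$. ∎
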